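# Sieving a probability mass function with unknown labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the sieved pattern maximum likelihood estimator of Anevski, Gill and Zohren, which fits $k$ species and a continuous part to an unlabelled sample. Over samples of size at most $n$, the largest loss of log-likelihood caused by the sieve tends to zero if and only if $k/n^{3/2}\to\infty$. It is asymptotic to $\frac{9}{512}n^3/k^2$ when $k/n\to\infty$ and $k=O(n^{3/2})$. Without the continuous part the threshold is $n^2$. More generally, it is $n^{d/(d-1)}$ for a sieve with a fixed number $d-2$ of tail parameters, counting one for the continuous part and two for each group of equally likely species. The same thresholds govern the approximation of the law of the data in total variation, for which we find the worst-case error up to constants depending on $d$. Below the threshold, this approximation fails even for a suitable fixed population.

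## 1 Introduction

Suppose that $n$ animals are drawn at random from a population, and that we can only tell which of them belong to the same species. The species frequencies may be estimated by maximum likelihood, but a computation can only carry a limited number $k$ of them. The aim of this paper is to determine how much is lost by that restriction.

The possible laws of such data were described by Kingman [10]. A population consists of a decreasing sequence of probabilities and a continuous part, the *blob*, whose animals all belong to different species. Orlitsky et al. [11] proposed to maximize the likelihood over this model, which gives the *pattern maximum likelihood estimator* (PML).

Anevski, Gill and Zohren [5] proved its strong consistency and introduced the *sieved PML* (sPML), in which the population has at most $k$ species besides the blob. Their analysis of the sPML moves the tail of the true population into the blob, and requires that tail to have mass $O(\exp(-\beta n^{1/2+\nu}))$. They also argue from a small example that the blob is an advantage when $k$ is limited, but do not quantify the advantage.

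Later work has made the loss of log-likelihood a standard measure of an approximation to the PML. The error probabilities of Acharya et al. [2] are multiplied by at most $e^D$ for an estimator that loses at most $D$. See [7] for a refined analysis of the PML and [4, 6] for algorithms. The closest result on the number of species that we know of is due to Charikar, Shiragur and Sidford [6, Lemma 4.1]. It implies that $2n^2$ species, without a blob, always suffice for a loss of at most 6. The bound for truncation in [5, Appendix A] also calls for $k$ of order $n^2$ in the worst case.

We show that the right order for the sPML is $n^{3/2}$. If $k/n\to\infty$ and $k=O(n^{3/2})$, its largest loss over samples of size at most $n$ is
$$
\Big(\frac{9}{512}+o(1)\Big)\frac{n^3}{k^2}.
$$
The exponent comes from triples. Take a uniform population with a constant factor more than $k$ species. Using the blob, the sieve can reproduce the probability that two animals match. It must then overstate the probability that three match, and the data reveal this once $n^3/k^2$ is large. The harder part is to show that no sample is worse, whatever its mixture of common and rare species.

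We also determine how far the sieve can be improved by describing the tail more finely. A *sieve of order $d$* has $k$ free species and $d-2$ further parameters, to be spent on a blob and on groups of equally likely species. For each fixed $d$, the loss vanishes uniformly exactly when $k/n^{d/(d-1)}\to\infty$. The first cases are as follows.

| Order $d$ | Tail | Threshold for $k$ |
|---|---|---|
| 2 | none | $n^2$ |
| 3 | blob, as in [5] | $n^{3/2}$ |
| 4 | one group, or blob | $n^{4/3}$ |
| 5 | one group and blob | $n^{5/4}$ |

For $n\ge d$, the worst-case error in total variation is of order $\min(1,n^d/k^{d-1})$.

Several of our tools have a history. Matching power sums to make unlabelled samples indistinguishable is the method of Raskhodnikova et al. [12] and Valiant [14]. Expanding a law in a convolution algebra is classical in Poisson approximation, cf. Kerstan [9]. Estimation of power sums by counting matches is studied in [3]. The configurations that maximize one power sum given the preceding ones go back to Ursell [13], see also Acevedo et al. [1], and our Lemma 3 is a local variant that allows a blob.

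These tools do not by themselves control a maximized likelihood, since the observed sample may be very improbable under every population. For that we add to the log-likelihood a small reward for the $d$th power sum of the rare species, and show that the maximizer is forced into the sieve.

Section 2 sets out the model and the sieves. Section 3 contains the upper bounds. Section 4 contains the lower bounds, the exact constant and a comparison with truncation, and Section 5 is a discussion. A perturbation lemma is proved in Appendix A, and the upper bound with the exact constant in Appendix B.

## 2 The model, the data and the sieves

### 2.1 The extended model

Let $\Theta$ be the set of sequences $\theta_1\ge\theta_2\ge\dots\ge0$ with $\sum_{\alpha\ge1}\theta_\alpha\le1$. The blob has mass $\theta_0=1-\sum_{\alpha\ge1}\theta_\alpha$. As in [5], $\Theta$ is the *extended model*, and its subset with $\theta_0=0$ is the *basic model*. By the species of a population we mean the indices $\alpha\ge1$ of positive mass.

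The data are the partition $N$ of $n$ formed by the species counts, each animal from the blob giving a part equal to one. We write $|N|=n$ for its size, $K$ for its number of parts and $P^{n,\theta}$ for its law. Given $N$, the grouping of the animals $1,\dots,n$ is uniformly distributed. So a test may use that grouping without affecting total variation distances, which we denote by $d_{TV}$.

### 2.2 Sieves of order $d$

A *stretch* is a finite group of species with a common probability. It is described by two numbers, however many species it contains.

**Definition 1.** For integers $k\ge1$ and $d\ge2$, the sieve $\Theta_{k,d}$ consists of those $\theta\in\Theta$ whose species can be divided into at most $k$ free species and $r$ stretches, where
$$
2r+b\le d-2,\qquad b=1\{\theta_0>0\}.
$$

Thus $\Theta_{k,2}$ is the basic model with at most $k$ species, and $\Theta_{k,3}$ is the sieve of [5]. Define the loss on a sample and the largest loss by
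$$
D_{k,d}(N)=\log\frac{\sup_{\theta\in\Theta}P^{|N|,\theta}(N)}{\sup_{\phi\in\Theta_{k,d}}P^{|N|,\phi}(N)},\qquad
\Delta_d(n,k)=\max_{1\le |N|\le n}D_{k,d}(N).
$$
These may be infinite. The error in approximating the law of the data is
$$
V_{k,d}(n,\theta)=\inf_{\phi\in\Theta_{k,d}}d_{TV}(P^{n,\theta},P^{n,\phi}).
$$
Throughout we put
$$
t=n^d/k^{d-1}.
$$

### 2.3 Poisson sampling

It is convenient to let a population $\lambda=(\lambda_0;\lambda_1,\lambda_2,\dots)$ have any finite total mass. We write $\Lambda_{k,d}$ for the set of multiples of elements of $\Theta_{k,d}$, and $\lambda\cup\xi$ for two populations put together. Let
$$
p_1(\lambda)=\lambda_0+\sum_{\alpha\ge1}\lambda_\alpha,\qquad p_j(\lambda)=\sum_{\alpha\ge1}\lambda_\alpha^j,\quad j\ge2 .
$$
Populations converge when $p_1$ and each ordered mass $\lambda_\alpha$, $\alpha\ge1$, converge. The sets $\{p_1\le T\}$ are compact by a diagonal argument. Every $p_j$ is continuous, since $\lambda_\alpha\le p_1/\alpha$.

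Let the species counts be independent Poisson variables with means $\lambda_\alpha$, and let the blob give an independent Poisson$(\lambda_0)$ number of singletons. Denote the law by $Q_\lambda$, and put $\mathrm{Poi}(i;x)=e^{-x}x^i/i!$. Then
$$
Q_{T\theta}(N)=\mathrm{Poi}(|N|;T)\,P^{|N|,\theta}(N),\qquad \theta\in\Theta. \tag{1}
$$
Consequently
$$
D_{k,d}(N)=\sup_\lambda\log Q_\lambda(N)-\sup_{\lambda\in\Lambda_{k,d}}\log Q_\lambda(N). \tag{2}
$$

To a partition $\nu$ with parts $j_1,\dots,j_m$ we attach the monomial $y^\nu=y_{j_1}\cdots y_{j_m}$. On formal power series we use the submultiplicative norm $\|\sum c_\nu y^\nu\|=\sum|c_\nu|e^{|\nu|}$. Define polynomials $g_j$ by
$$
\log\Big(1+\sum_{j\ge1}\frac{x^jy_j}{j!}\Big)=\sum_{j\ge1}x^jg_j .
$$
Only partitions of size $j$ occur in $g_j$, and
$$
g_1=y_1,\qquad g_2=\tfrac12(y_2-y_1^2),\qquad g_3=\tfrac16(y_3-3y_1y_2+2y_1^3).
$$

**Lemma 1.** *We have $\|g_j\|\le6^j$, and for every population $\lambda$,*
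$$
G_\lambda:=\sum_\nu Q_\lambda(\nu)y^\nu=\exp\Big(-p_1(\lambda)+\sum_{j\ge1}p_j(\lambda)g_j\Big).
$$

**Proof.** Expanding the logarithm gives $\sum_j\|g_j\|x^j\le-\log(2-e^{ex})$, which is less than one at $x=1/6$. A species of mass $x$ contributes the factor $e^{-x}(1+\sum_jx^jy_j/j!)$ to $G_\lambda$, and the blob contributes $e^{\lambda_0(y_1-1)}$. This proves the identity for finitely many species. The general case follows by taking limits coefficientwise. $\square$

In particular $Q_\lambda(N)$ is a smooth function of $p_1,\dots,p_{|N|}$. When $Q_\lambda(N)>0$, define the linear functional
$$
\rho(f)=\frac{[y^N](fG_\lambda)}{Q_\lambda(N)},
$$
where $[y^N]$ extracts a coefficient. Then
$$
\rho(y^\nu)=\frac{Q_\lambda(N-\nu)}{Q_\lambda(N)},\qquad \frac{\partial\log Q_\lambda(N)}{\partial p_j}=\rho(g_j),\quad j\ge2. \tag{3}
$$
Here $N-\nu$ is $N$ with the parts of $\nu$ removed, and has probability zero if the removal is impossible.

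**Lemma 2.** *Let $\lambda\cup\nu$ be $\lambda$ with one species of mass $j$ added for each part $j$ of $\nu$. Then*
$$
Q_\lambda(N-\nu)\le e^{|\nu|}Q_{\lambda\cup\nu}(N). \tag{4}
$$
*Hence, if $Q_\lambda(N)>0$ cannot be increased by adding finitely many species of integer mass, then $|\rho(f)|\le\|f\|$ for all $f$.*

**Proof.** Since $\mathrm{Poi}(j;j)\ge e^{-j}$, the added species produce exactly $\nu$ with probability at least $e^{-|\nu|}$. Independence gives (4). Under the last assumption, (3) and (4) give $0\le\rho(y^\nu)\le e^{|\nu|}$. $\square$

## 3 Existence of good sieved approximations

The idea is to rearrange the rare species so that $p_d$ increases while $p_1,\dots,p_{d-1}$ stay fixed. Lemma 3 says that this is possible until the population lies in a sieve. By Lemma 2, at a suitable maximizer such a move costs only a bounded amount of log-likelihood per unit of $p_d$. A reward above that cost therefore drives the maximizer into the sieve.

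Given $\epsilon>0$, call a species *light* if its mass lies in $(0,\epsilon)$.

**Lemma 3.** *Let $d\ge2$ and let $\lambda$ be a population. Let $r$ be the number of values shared by two or more light species, and let $b=1\{\lambda_0>0\}$. Suppose that the light species take at least $d$ distinct values, or that $2r+b\ge d-1$.*

*Then for all small $s>0$ one can replace finitely many light species, and possibly part of the blob, by finitely many light species, so that the new population $\lambda^s$ satisfies*
$$
p_j(\lambda^s)=p_j(\lambda)\quad(1\le j<d),\qquad p_j(\lambda^s)=p_j(\lambda)+sv_j+o(s)\quad(j\ge d).
$$
*Here $v_d=d$ and $0\le v_j\le d\binom jd\epsilon^{j-d}$.*

The proof is in Appendix A. We call this a *move of order $d$*. If the hypothesis of the lemma fails, we may take the $r$ repeated values as stretches, and at most $d-1$ light species remain. Thus, if no such move exists,
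$$
\lambda\in\Lambda_{k,d}\quad\text{for all } k\ge\#\{\alpha\ge1:\lambda_\alpha\ge\epsilon\}+d-1. \tag{5}
$$

**Theorem 1.** *Let $d\ge2$, let $N$ be any partition with $K\ge1$ parts, and let $k\ge\max(1536K,2d)$. Then*
$$
D_{k,d}(N)\le 48^d\,\frac{K^d}{k^{d-1}} .
$$

**Proof.** Put $\epsilon=6K/k\le1/256$ and $A=2\cdot8^d$. Define
$$
h(x)=A\min(x,\epsilon)^d,\qquad H(\lambda)=\sum_{\alpha\ge1}h(\lambda_\alpha).
$$
Then $h(x)\le16(8\epsilon)^{d-1}x\le x/2$. The function $Q_\lambda(N)e^{H(\lambda)}$ is continuous. By (1) it is at most $\mathrm{Poi}(|N|;p_1)e^{p_1/2}$, which tends to zero as $p_1\to\infty$. It therefore attains its positive maximum at some $\lambda$. Since $H\ge0$,
$$
\log Q_\lambda(N)\ge\sup_\xi\log Q_\xi(N)-H(\lambda). \tag{6}
$$

We first bound $H(\lambda)$. Let $X_\alpha$ be the count of species $\alpha$. Comparing $\lambda$ with the population in which that species is deleted gives
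$$
Q_\lambda(X_\alpha=0\mid N)=e^{-\lambda_\alpha}\frac{Q_{\lambda\setminus\alpha}(N)}{Q_\lambda(N)}\le e^{-\lambda_\alpha+h(\lambda_\alpha)}\le e^{-\lambda_\alpha/2}.
$$
At most $K$ species are observed, so $\sum_{\alpha\ge1}(1-e^{-\lambda_\alpha/2})\le K$. As $\min(x,1)\le3(1-e^{-x/2})$, we get $\sum_{\alpha\ge1}\min(\lambda_\alpha,\epsilon)\le3K$. Therefore
$$
H(\lambda)\le3KA\epsilon^{d-1}=48^d\frac{K^d}{k^{d-1}},\qquad \#\{\alpha\ge1:\lambda_\alpha\ge\epsilon\}\le\frac k2. \tag{7}
$$

Adding species cannot decrease $H$, so it cannot increase $Q_\lambda(N)$. Lemmas 1 and 2 now give $|\rho(g_j)|\le6^j$. Suppose that a move of order $d$ exists. By (3), the derivative of $\log Q_\lambda(N)$ along it is at least
$$
-\sum_{j\ge d}d\binom jd\epsilon^{j-d}6^j=-\frac{d\,6^d}{(1-6\epsilon)^{d+1}}>-dA .
$$
The derivative of $H$ is $dA$, which contradicts maximality. So there is no such move, and $\lambda\in\Lambda_{k,d}$ by (5) and (7). The result follows from (2), (6) and (7). $\square$

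The bound involves only the number of observed species. It therefore applies to power laws, which the tail condition in [5, Section 4.2] excludes.

**Corollary 1.** *Let $\theta$ belong to the basic model, with $\theta_\alpha=O(\alpha^{-\kappa})$ for some $\kappa>1$. If $k_n/n^{3/(2\kappa)}\to\infty$, then the ratio of the likelihood of the sPML to that of the PML tends to one almost surely.*

**Proof.** We have $K\le n^{1/\kappa}+Y_n$, where $Y_n$ counts the animals with label above $n^{1/\kappa}$. This variable is binomial with mean $O(n^{1/\kappa})$. Chernoff's bound and the Borel–Cantelli lemma give $K=O(n^{1/\kappa})$ almost surely. Apply Theorem 1 with $d=3$. $\square$

**Theorem 2.** *Let $d\ge2$, $k\ge\max(24n,2d)$ and $\theta\in\Theta$. Let $\tau$ be the total mass of the blob and of the species with probability at most $2/k$. Then*
$$
V_{k,d}(n,\theta)\le12^d\,\tau\,\frac{n^d}{k^{d-1}} .
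$$

**Proof.** Put $\epsilon=2n/k\le1/12$. Write $n\theta=\beta\cup\psi$, where $\beta$ consists of the species of mass above $\epsilon$. Consider the populations whose species have mass at most $\epsilon$ and whose first $d-1$ power sums agree with those of $\psi$. They form a compact set, on which we let $\psi'$ maximize $p_d$.

Define $\phi\in\Theta$ by $n\phi=\beta\cup\psi'$. The population $n\phi$ admits no move of order $d$, and it has at most $n/\epsilon=k/2$ species of mass at least $\epsilon$. So $\phi\in\Theta_{k,d}$ by (5).

Both $p_j(\psi)$ and $p_j(\psi')$ lie in $[0,n\tau\epsilon^{j-1}]$. By Lemma 1, $G_{n\phi}=G_{n\theta}e^R$ with
$$
\|R\|\le n\tau\sum_{j\ge d}\epsilon^{j-1}6^j\le12^d\tau t .
$$
Since $\mathrm{Poi}(i;n)\le\mathrm{Poi}(n;n)$ for all $i$,
$$
\sum_{|N|=n}|Q_{n\phi}(N)-Q_{n\theta}(N)|\le\sum_{|\nu|\le n}\big|[y^\nu](e^R-1)\big|\,\mathrm{Poi}(n-|\nu|;n)\le\mathrm{Poi}(n;n)(e^{\|R\|}-1).
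$$
By (1), $d_{TV}(P^{n,\theta},P^{n,\phi})\le\min\{1,(e^{\|R\|}-1)/2\}\le\|R\|$. $\square$

## 4 Lower bounds

In this section $d$ is fixed, and unspecified constants may depend on it. We first construct a population whose first $d$ power sums cannot be imitated within the sieve. In Section 4.1 we detect the discrepancy by counting matches. In Section 4.2 we turn it into a bound on the likelihood that is uniform over the sieve.

Let $q=\lfloor d/2\rfloor$. Given distinct integers $M_1,\dots,M_q\ge2$, let $\theta^*=\theta^*_k$ consist of $q$ stretches of total probability $1/q$ each, the $i$th having $M_ik$ species. With $x_i=1/(qM_i)$, the numbers
$$
a_j=k^{j-1}p_j(\theta^*_k)=\frac1q\sum_{i=1}^qx_i^{j-1}\in(0,1]
$$
do not depend on $k$.

**Lemma 4.** *There are $M_1,\dots,M_q$ and $\gamma>0$, depending only on $d$, such that for all $k\ge1$ and $\phi\in\Lambda_{k,d}$,*
$$
\max_{1\le j<d}|k^{j-1}p_j(\phi)-a_j|\le\gamma\quad\Longrightarrow\quad k^{d-1}p_d(\phi)\ge a_d+\gamma .
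$$

**Proof.** Take $M_i=i+1$, except that for even $d$ we provisionally put $x_q=0$. Define
$$
R(x)=\prod_{i\le q}(x-x_i)^2\quad(d\text{ odd}),\qquad R(x)=x\prod_{i<q}(x-x_i)^2\quad(d\text{ even}).
$$
This is a monic polynomial of degree $d-1$. It is nonnegative on $[0,\infty)$ and vanishes exactly at the $x_i$. Associate with $\phi$ the measure
$$
\sigma=\phi_0\delta_0+\sum_{\alpha\ge1}\phi_\alpha\delta_{k\phi_\alpha},
$$
whose moment of order $j-1$ is $k^{j-1}p_j(\phi)$. Let $\sigma^*=q^{-1}\sum_i\delta_{x_i}$.

Suppose that no $\gamma$ works. Then along some sequence of pairs $(k,\phi)$, the moments of $\sigma$ of orders $0,\dots,d-2$ tend to those of $\sigma^*$, and the moment of order $d-1$ has upper limit at most that of $\sigma^*$. It follows that $\int R\,d\sigma\to0$. Hence the integral of $1+x^{d-1}$ outside any neighbourhood of $\{x_1,\dots,x_q\}$ tends to zero. The moments of orders $0,\dots,q-1$ determine the weights at these $q$ points, so $\sigma\to\sigma^*$ weakly.

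Choose disjoint neighbourhoods of the $x_i$ inside $[0,3/(4q)]$, avoiding $0$ when $x_i\ne0$. Each has $\sigma$-mass tending to $1/q$. The $k$ free species contribute at most $3/(4q)$ to any one of them. So eventually each neighbourhood contains a stretch or the blob. For odd $d$ this gives $r\ge q$, and for even $d$ it gives $r+b\ge q$. In both cases $2r+b\ge d-1$, a contradiction.

Finally, for even $d$, choose $M_q$ so large that $a_1,\dots,a_d$ differ from their provisional values by less than $\gamma/2$, and halve $\gamma$. $\square$

### 4.1 Lower bounds for the law of the data

For $j\ge2$, let $U_j$ count the $j$-element subsets of the first $m$ animals whose members all belong to one species. Disjoint subsets are independent. Two subsets with $i\ge1$ common members are both counted with probability $p_{2j-i}$. Hence
$$
EU_j=\binom mjp_j,\qquad \operatorname{Var}U_j\le EU_j+\sum_{i=1}^{j-1}m^{2j-i}p_{2j-i}. \tag{8}
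$$

**Lemma 5.** *Fix $j\ge2$ and $0<\delta<1$. There is $c>0$ such that, for $n\ge j$ and $\theta,\phi\in\Theta$ with $|p_j(\phi)-p_j(\theta)|\ge\delta p_j(\theta)$,*
$$
d_{TV}(P^{n,\theta},P^{n,\phi})\ge c\min\{1,n^jp_j(\theta)\}.
$$
*The distance tends to one, uniformly over such pairs, as $n^jp_j(\theta)\to\infty$.*

**Proof.** Write $\mu=EU_j$, with a subscript for the population when needed. Since $p_l\le p_j^{l/j}$ for $l\ge j$, and $m^j\le j^j\binom mj$, (8) gives
$$
\operatorname{Var}U_j\le\mu+C(\mu^{1+1/j}+\mu^{2-1/j}).
$$
The last assertion follows from Chebyshev's inequality, with $m=n$ and the threshold $(1\pm\delta/2)\mu_\theta$.

For the first assertion, the first and second moment inequalities give
$$
f(\mu)\le P(U_j\ge1)\le\mu,\qquad f(\mu)=\frac{\mu}{1+C'\mu^{1/j}+C'\mu}.
$$
The function $f$ is increasing, and $f(\mu)\sim\mu$ at zero. So there is $\zeta>0$ such that the two probabilities of $\{U_j\ge1\}$ differ by at least $\delta\mu_\theta/2$ whenever $\mu_\theta\le\zeta$.

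If $p_j(\theta)>\zeta$, take $m=j$, for which they differ by at least $\delta\zeta$. Otherwise take the largest $m\le n$ with $\mu_\theta\le\zeta$. Then either $m=n$ or $\mu_\theta\ge\zeta/(j+1)$, and the claim follows. $\square$

**Theorem 3.** *For each $d\ge2$ there are $c,C>0$ such that, for all $n\ge d$ and $k\ge1$,*
$$
c\min\Big(1,\frac{n^d}{k^{d-1}}\Big)\le V_{k,d}(n,\theta^*_k)\le\sup_{\theta\in\Theta}V_{k,d}(n,\theta)\le C\min\Big(1,\frac{n^d}{k^{d-1}}\Big).
$$
*Moreover $V_{k,d}(n,\theta_k^*)\to1$ as $n^d/k^{d-1}\to\infty$.*

**Proof.** The upper bound follows from Theorem 2 if $k\ge24n$. Otherwise it is trivial, since then $t\ge24^{1-d}$. By Lemma 4, each $\phi\in\Theta_{k,d}$ has $|p_j(\phi)-p_j(\theta^*)|\ge\gamma p_j(\theta^*)$ for some $2\le j\le d$. Also $n^jp_j(\theta^*)\ge a_j\min(n,t)$. Apply Lemma 5, noting that $t\to\infty$ forces $n\to\infty$. $\square$

The asymptotic results of [5] concern a population that does not change with $n$. This does not lower the threshold.

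**Theorem 4.** *Fix $d\ge2$ and a sequence $k_n\ge1$. Then $V_{k_n,d}(n,\theta)\to0$ for every $\theta$ in the basic model if and only if*
$$
\liminf_{n\to\infty}k_n/n^{d/(d-1)}>0 .
$$
*If this condition fails, some $\theta$ in the basic model has $\limsup_nV_{k_n,d}(n,\theta)=1$.*

**Proof.** Under the condition, $t$ is bounded and $\tau\to0$ in Theorem 2, which proves sufficiency.

Suppose that the condition fails. Enlarging the sieves, we may assume $k_n\ge n$. We build $\theta$ in stages. Before stage $i$, finitely many species have been chosen and a mass $w>0$ is unused. Fix $\eta>0$ so that all chosen species have probability at least $4\eta$. At stage $i$ we add the species of $\theta^*_{k_n}$, with their probabilities multiplied by $w(1-n^{-2})$.

We claim that $V_{k_n,d}(n,\theta)\to1$ along any sequence of $n$ with $t\to\infty$, uniformly in how the remaining mass $wn^{-2}$ is used. Granting this, choose $n=n_i>\max(1,n_{i-1})$ so that the error is at least $1-1/i$. The unused mass tends to zero, so the construction gives the required $\theta$.

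To prove the claim, note that under any population the variances of the relative frequencies sum to at most $1/n$. So all relative frequencies are within $\eta/4$ of their probabilities, with probability $1-o(1)$. Let $\phi\in\Theta_{k_n,d}$. If $\phi$ has a species with probability in $[\eta,3\eta]$, then the occurrence of a relative frequency in $[\eta/2,7\eta/2]$ distinguishes it from $\theta$ with error $o(1)$.

Otherwise discard all species with relative frequency above $2\eta$. Under both populations, with probability $1-o(1)$, this discards exactly the species with probability above $3\eta$. Let $\Pi$ be the partition given by the first $m=\lfloor wn/2\rfloor$ remaining animals, undefined if there are fewer.

Under $\theta$, the law of $\Pi$ is within $o(1)$ of $P^{m,\theta^*}$. Under $\phi$, the probability that $\Pi$ is defined and lies in a set $E$ is at most $P^{m,\phi'}(E)+o(1)$, where $\phi'\in\Theta_{k_n,d}$ is the normalized remainder of $\phi$. If there is no remainder, this probability is $o(1)$. Since $m^d/k_n^{d-1}\to\infty$, Theorem 3 proves the claim. $\square$

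### 4.2 Lower bounds for the sieved likelihood

We now consider sequences $(n,k)$ such that
$$
k/n\to\infty,\qquad\liminf t>0. \tag{9}
$$
Then $n\to\infty$. We use only two properties of $\theta^*$, both of which hold for the population of Lemma 4.

* **P1.** It has no blob, its probabilities are at most $1/k$, and $k^{j-1}p_j(\theta^*)\to a_j>0$ for $1\le j\le d$.
* **P2.** Whenever $\phi\in\Lambda_{k,d}$ and $k^{j-1}p_j(\phi)\to a_j$ for $1\le j<d$, we have $\liminf k^{d-1}p_d(\phi)\ge a_d+\gamma$.

Put $\mu_j=a_jn^j/(j!\,k^{j-1})$, so that $\mu_1=n$ and $\mu_d=a_dt/d!$. Under (9), $\mu_{j+1}=o(\mu_j)$ and $\mu_{d-1}\ge cn^{1/(d-1)}$. Hence
$$
t+\log n=o(\mu_j),\qquad 1\le j<d. \tag{10}
$$

Let $I(x,m)=x\log(x/m)-x+m$, with $I(0,m)=m$. If $X$ is a sum of independent Bernoulli and Poisson variables, with total mean $m$, then Chernoff's bound gives
$$
P(X=x)\le e^{-I(x,m)}. \tag{11}
$$

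**Lemma 6.** *Assume (9), P1 and P2, and fix $0\le a<a_d+\gamma$. Suppose that $N$ has $w_j\sim\mu_j$ parts equal to $j$ for each $j<d$, and $J\le(a+o(1))t/d!$ parts of size at least $d$. Then*
$$
\sup_{\lambda\in\Lambda_{k,d}}\log Q_\lambda(N)\le-\frac12\sum_{j<d}\log(2\pi\mu_j)-\big(I(a,a_d+\gamma)-o(1)\big)\frac t{d!}.
$$

**Proof.** The right side is $-O(t+\log n)$. It is therefore enough to consider sequences $\lambda\in\Lambda_{k,d}$ with $\log Q_\lambda(N)\ge-O(t+\log n)$.

Let $W_j$ count the parts equal to $j$ in a sample from $Q_\lambda$, and put $W=(W_1,\dots,W_{d-1})$. Let $\mathcal S$ be the set of species seen at least $d$ times. By averaging, there is a set $S$ of $J$ species with
$$
Q_\lambda(N)\le Q_\lambda(|\mathcal S|=J)\;Q_\lambda(W=w\mid\mathcal S=S). \tag{12}
$$
Both factors are at least $e^{-O(t+\log n)}$.

Applying (11) to the first factor gives $E|\mathcal S|=O(t+\log n)$. By (10), we can choose $\eta\to0$ so slowly that only $o(\mu_{d-1})$ species have mass above $\eta$. Let $\lambda'\in\Lambda_{k,d}$ be $\lambda$ with these species deleted.

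Given $\mathcal S=S$, the counts of the species outside $S$ are independent. A species of mass $x$ has count $j<d$ with probability
$$
\pi_j(x)=\frac{x^j/j!}{\sum_{i<d}x^i/i!}.
$$
Applying (10) and (11) to the second factor in (12) gives
$$
\lambda_01\{j=1\}+\sum_{\alpha\ge1,\ \alpha\notin S}\pi_j(\lambda_\alpha)\sim\mu_j,\qquad1\le j<d. \tag{13}
$$
Including or excluding $S$, or the species of mass above $\eta$, changes the sum by $o(\mu_j)$. Uniformly for $x\le\eta$, we have $\pi_j(x)\sim x^j/j!$ and $\sum_{i\ge d}\mathrm{Poi}(i;x)\sim x^d/d!$. Thus $p_j(\lambda')\sim j!\,\mu_j$ for $j<d$. Property P2, applied to $\lambda'/n$, now gives
$$
E|\mathcal S|\ge(1-o(1))\frac{p_d(\lambda')}{d!}\ge(a_d+\gamma-o(1))\frac t{d!}.
$$
The function $I(x,m)$ is homogeneous of degree one. For $x\le m$ it decreases in $x$ and increases in $m$. So by (11), the first factor in (12) is at most $\exp\{-(I(a,a_d+\gamma)-o(1))t/d!\}$.

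For the second factor, expanding the squared modulus shows that
$$
\Big|\pi_0+\sum_{1\le j<d}\pi_je^{iu_j}\Big|\le\exp\Big(-\pi_0\sum_{1\le j<d}\pi_j(1-\cos u_j)\Big).
$$
The blob contributes the factor $\exp(-\lambda_0(1-\cos u_1))$ to the modulus of the characteristic function of $W$. Since $\pi_0(x)\to1$ uniformly for $x\le\eta$, Fourier inversion and (13) give
$$
Q_\lambda(W=w\mid\mathcal S=S)\le\prod_{j<d}\frac1{2\pi}\int_{-\pi}^\pi e^{-(1-o(1))\mu_j(1-\cos u)}\,du=(1+o(1))\prod_{j<d}(2\pi\mu_j)^{-1/2}.
$$
By (9), an additive error $o(1)$ is also $o(t)$, and the lemma follows. $\square$

The first part of the next theorem concerns the worst sample. The second concerns typical samples from $\theta^*$, and shows that every point of the sieve then has a much smaller likelihood than the truth.

**Theorem 5.** *Fix $d\ge2$ and assume (9), P1 and P2.*

*(i) We have $\Delta_d(n,k)\ge(\gamma/d!-o(1))\,n^d/k^{d-1}$.*

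*(ii) If moreover $n^d/k^{d-1}\to\infty$, then for some $c>0$,*
$$
P^{n,\theta^*}\Big(\sup_{\phi\in\Theta_{k,d}}P^{n,\phi}(N)\le e^{-cn^d/k^{d-1}}P^{n,\theta^*}(N)\Big)\to1 .
$$

**Proof.** (i) Let $\lambda^*=(n-n^{2/3})\theta^*$. Its masses tend to zero uniformly, so
$$
Q_{\lambda^*}(\mathcal S=\emptyset)=e^{-(1+o(1))\mu_d}.
$$
Conditionally on this event, $W$ is a sum of independent bounded vectors. Its coordinates have means $m_j\sim\mu_j$, variances asymptotic to $\mu_j$, and covariances $o(\sqrt{\mu_i\mu_j})$. By the central limit theorem, the vector with coordinates $(W_j-m_j)/\sqrt{\mu_j}$ is asymptotically standard normal.

Take the most probable lattice point $w$ in the box $|w_j-m_j|\le\zeta\sqrt{\mu_j}$, and let $\zeta\to0$ sufficiently slowly. The partition $N$ with $w_j$ parts equal to $j$ for $j<d$, and no others, then satisfies
$$
\log Q_{\lambda^*}(N)\ge-\frac12\sum_{j<d}\log(2\pi\mu_j)-(a_d+o(1))\frac t{d!}.
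$$
Conditioning a count to be less than $d$ lowers its mean. Hence $|N|\le n-n^{2/3}+o(\sqrt n)\le n$ for large $n$. Now use (2) and Lemma 6 with $a=0$.

(ii) Compute the match counts $U_j$ from all $n$ animals, and put $U_1=n$. By (8) and P1, $EU_j\sim\mu_j$ and $\operatorname{Var}U_j=O(\mu_j)$ for $2\le j\le d$. Let $\mathcal T$ be the set of partitions of $n$ with
$$
|U_j-EU_j|\le\sqrt{t\mu_j}\quad(2\le j<d),\qquad|U_d-EU_d|\le t^{3/4}.
$$
Chebyshev's inequality gives $P^{n,\theta^*}(\mathcal T)\to1$.

For every partition, $0\le U_j-w_j\le(j+1)U_{j+1}$ and $J\le U_d$. So Lemma 6 applies uniformly on $\mathcal T$, with $a=a_d$. Put $2c=I(a_d,a_d+\gamma)/d!>0$. By (1) and Stirling's formula,
$$
\sup_{\phi\in\Theta_{k,d}}P^{n,\phi}(N)\le e^{-(2c-o(1))t}\prod_{j=2}^{d-1}\mu_j^{-1/2},\qquad N\in\mathcal T .
$$

A partition of $n$ is determined by its parts of size at least $d$, together with $U_2,\dots,U_{d-1}$. On $\mathcal T$ those parts sum to at most $dU_d=O(t)$. The number of partitions of an integer $m$ is $e^{O(\sqrt m)}$ [8], so
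$$
|\mathcal T|\le e^{o(t)}\prod_{j=2}^{d-1}\mu_j^{1/2}.
$$
The partitions in $\mathcal T$ that violate the asserted inequality therefore have total probability at most
$$
e^{ct}\sum_{N\in\mathcal T}\sup_{\phi\in\Theta_{k,d}}P^{n,\phi}(N)\le e^{-(c-o(1))t}\to0. \qquad\square
$$

**Corollary 2.** *Fix $d\ge2$ and a sequence $k_n\ge1$. Then $\Delta_d(n,k_n)\to0$ if and only if $k_n/n^{d/(d-1)}\to\infty$. Also, $\limsup\Delta_d(n,k_n)<\infty$ if and only if $\liminf k_n/n^{d/(d-1)}>0$.*

**Proof.** Sufficiency follows from Theorem 1, since $K\le n$. For necessity, pass to a subsequence on which $t$ is bounded away from zero, respectively tends to infinity. Replacing $k_n$ by $\max(k_n,\lceil n\log n\rceil)$ preserves that property and cannot increase the loss. Now apply Theorem 5(i). $\square$

For the sieve of [5] we can identify the constant.

**Theorem 6.** *If $k/n\to\infty$ and $k=O(n^{3/2})$, then*
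$$
\Delta_3(n,k)=\Big(\frac9{512}+o(1)\Big)\frac{n^3}{k^2}.
$$

**Proof.** Let $\theta^*$ be uniform on $\lceil16k/9\rceil$ species. Then P1 holds with $a_2=9/16$ and $a_3=81/256$. An element $\phi$ of $\Lambda_{k,3}$ has at most $k$ species, so Hölder's inequality gives $k^2p_3(\phi)\ge(kp_2(\phi))^{3/2}$. Thus P2 holds with
$$
\gamma=\frac{27}{64}-\frac{81}{256}=\frac{27}{256}.
$$
Theorem 5(i) gives the lower bound, since $\gamma/6=9/512$. The upper bound is proved in Appendix B. $\square$

### 4.3 Comparison to truncation

Let $\tilde\theta$ be obtained from $\theta$ by moving all species after the $k$th into the blob, as in [5]. Under the natural coupling, the two samples agree unless one of those species is drawn twice. This gives
$$
d_{TV}(P^{n,\theta},P^{n,\tilde\theta})\le\binom n2\theta_{k+1}\le\frac{n^2}{2k},
$$
cf. [5, Appendix A]. For the uniform population on $2k$ species, truncation halves $p_2$. Lemma 5 then shows that, for $n\ge2$, the worst-case error of truncation is of order exactly $\min(1,n^2/k)$.

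So the blob brings no gain in order when it merely receives the tail. If $k/n^{3/2}\to\infty$ and $k=o(n^2)$, the law under $\tilde\theta$ can be asymptotically singular to the true law. Yet Theorem 2 supplies another point of the same sieve whose law is asymptotically indistinguishable from the true one.

## 5 Discussion

We have quantified the advantage of the blob that was suggested in [5]. It lowers the number of species needed to retain the likelihood from order $n^2$ to order $n^{3/2}$, and no further. Each additional tail parameter lowers the exponent again, but no fixed number of them allows $k$ to be of the order of the sample size in the worst case.

**Remark 1.** The constants in Theorem 1 are explicit in $d$. With $k=1536K$ and $d=2+\lceil\log K\rceil$, the loss is less than $2/K^2$ on every sample with $K$ observed species. Thus a linear number of free species does suffice once logarithmically many stretches are allowed. We have not tried to optimize these constants.

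**Remark 2.** Our results concern global maxima of the likelihood and the law of the data. They give no running time for an algorithm. Nor do they say that $L_1$ consistency requires a sieve as large as $n^{3/2}$. When $k/n^{d/(d-1)}\to\infty$, we have matching bounds for total variation, but only an upper bound on the rate at which the likelihood loss vanishes.

## Appendix A. Moving the light species

**Proof of Lemma 3.** For masses $x_i$ put $E(z)=\prod_i(1-x_iz)$. Then
$$
\log E(z)=-\sum_{j\ge1}\frac{z^j}j\sum_ix_i^j,\qquad\frac1{E(z)}=\sum_{l\ge0}h_lz^l,
$$
where $h_l$ is the complete homogeneous symmetric polynomial in the $x_i$. For at most $d$ variables in $[0,\epsilon]$, we have $0\le h_l\le\binom{l+d-1}{d-1}\epsilon^l$. It is therefore enough to construct a move with $v_j=jh_{j-d}$.

The hypothesis leaves four cases.

(a) There are $d$ distinct light values. Take these as $x_1,\dots,x_d$.

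(b) $d$ is even and $r\ge d/2$. Take $d/2$ repeated values, each twice.

(c) $d$ is odd and $r\ge(d-1)/2$. Take $(d-1)/2$ repeated values, each twice, and the value $0$ once.

(d) $d$ is even, $r=d/2-1$ and $\lambda_0>0$.

In the first three cases, consider $\prod_{i\le d}(x-x_i)-s$ for small $s>0$. The simple roots in (a) remain real. Each double root in (b) and (c) is a strict local minimum of the product, so it splits into two nearby real roots. The root at $0$ in (c) moves to the right, since the product has positive derivative there. Hence all $d$ roots lie in $(0,\epsilon)$.

Use these roots as the new masses. Their polynomial is $E_s(z)=E(z)-sz^d$, so
$$
\log E_s(z)-\log E(z)=\log\big(1-sz^d/E(z)\big).
$$
Comparing coefficients gives the required move.

In case (d), let $x_1,\dots,x_{d-2}$ be the repeated values, each taken twice. Remove a small mass $u>0$ from the blob, and put $s=\frac12u^2\prod_ix_i$. Let $E_s$ be the Taylor polynomial of degree $d-1$ of $E(z)e^{-uz}$. Locally uniformly in complex $z$,
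$$
E_s(z)=E(z)e^{-uz}-z^d\big(s+O(u^3)\big). \tag{14}
$$
Thus $E_s(1/x_i)<0$ for small $u$, whereas $E_s$ is positive at fixed nearby points on either side. So $E_s$ has two real zeros near each double zero of $E$.

Write $E_s(z)=\prod_{i\le d-1}(1-x_i'z)$, with $x_i'\to x_i$ for $i\le d-2$. The leading coefficient is $-u\prod_ix_i+O(u^2)$. Hence the remaining number $x'_{d-1}$ is real and asymptotic to $u$. All the $x_i'$ therefore lie in $(0,\epsilon)$, and we use them as the new masses.

By (14), the series $\log E_s(z)-\log E(z)+uz$ has no terms of degree below $d$, and equals $-sz^d/E(z)+o(s)$ coefficientwise. The new species thus absorb exactly the mass $u$ taken from the blob, and the other power sums change as required. For $d=2$ the products over the $x_i$ are empty, and the move turns mass $u$ of the blob into one species. $\square$

## Appendix B. The upper bound with the exact constant

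We refine the proof of Theorem 1. The reward is now only slightly above $1/6$ per unit of $p_3$, and a penalty keeps the second power sum of the rare species under control.

Let $k/n\to\infty$ and $k=O(n^{3/2})$, and let $N$ attain $\Delta_3(n,k)$. Fix $0<\delta<1/2$ and put
$$
A=\tfrac16+\delta,\qquad B=A/\delta,\qquad k'=(1-2\delta)k .
$$
Let $\hat\lambda$ maximize $Q_\lambda(N)$. By (1), $p_1(\hat\lambda)=|N|\le n$. We may assume that $\hat\lambda$ has more than $k$ species, since otherwise the loss is zero.

### B.1 The rewarded problem

By continuity, there is $\epsilon>0$ with
$$
\sum_{\alpha\ge1}\min(1,\hat\lambda_\alpha^2/\epsilon^2)=k'.
$$
The sum is at most $n/\epsilon$, so $\epsilon\le n/k'\to0$. Write $\hat\lambda=\beta\cup\hat\psi$, where $\beta$ consists of the $k_1$ species of mass above $\epsilon$. Put $u=p_2(\hat\psi)=(k'-k_1)\epsilon^2>0$.

Let $x=k'\epsilon/n\le1$ and $v=(k'-k_1)\epsilon/n\le x$. Then $p_1(\hat\psi)\le n(1-x+v)$. The Cauchy–Schwarz inequality gives $p_3(\hat\psi)\ge u^2/p_1(\hat\psi)$, and so
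$$
\epsilon u-p_3(\hat\psi)\le n\epsilon^2\frac{v(1-x)}{1-x+v}\le\frac{n^3}{k'^2}x^3(1-x)\le\frac{27}{256}\frac{n^3}{k'^2}. \tag{15}
$$

Now maximize
$$
\Phi(\psi,\xi)=\log Q_{\beta\cup\psi\cup\xi}(N)+Ap_3(\psi)-B\epsilon\,(p_2(\psi)-u)_+ .
$$
Here $\psi$ has an arbitrary blob and species of mass at most $\epsilon$, while $\xi$ is a finite collection of species of integer mass. Since $p_3(\psi)\le\epsilon p_2(\psi)$, the last two terms of $\Phi$ together are at most
$$
A\epsilon u-(B-A)\epsilon\,(p_2(\psi)-u)_+ .
$$
By (1) we may therefore restrict to bounded total mass, and a maximizer exists by compactness. Denote it by $(\psi,\xi)$ and put $\lambda=\beta\cup\psi\cup\xi$.

Comparison with $(\hat\psi,\emptyset)$ gives
$$
0\le\log\frac{Q_{\hat\lambda}(N)}{Q_\lambda(N)}\le A\big(\epsilon u-p_3(\hat\psi)\big)-(B-A)\epsilon\,(p_2(\psi)-u)_+ . \tag{16}
$$
In particular $p_2(\psi)\le u/(1-\delta)$.

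Deleting a species of $\xi$ cannot increase the likelihood. As in the proof of Theorem 1, each such species is then observed with conditional probability at least $1-1/e$. So $\xi$ has at most $2n$ species. For large $n$, the number of species of $\lambda$ with mass at least $\epsilon$ is thus at most
$$
k_1+\frac{k'-k_1}{1-\delta}+2n\le(1-\delta)k+2n\le k-2. \tag{17}
$$

Adding species to $\xi$ cannot increase the likelihood either. By Lemma 2, the functional $\rho$ at $\lambda$ satisfies $|\rho(f)|\le\|f\|$.

### B.2 Insensitivity to one singleton

Fix $z\ge4$, to be chosen in terms of $\delta$. Let $\psi'$ be a part of $\psi$ with total mass at most $z+1$. Replacing $\psi'$ by the same mass of blob multiplies $G_\lambda$ by $\exp(-\sum_{j\ge2}p_j(\psi')g_j)$. The exponent has norm $O(z\epsilon)=o(1)$. So for each fixed $\nu$, the resulting population $\lambda'$ satisfies
$$
\frac{Q_{\lambda'}(N-\nu)}{Q_\lambda(N)}=\rho(y^\nu)+o(1). \tag{18}
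$$

If $p_1(\psi)<z$, take $\psi'=\psi$. Then $\lambda'\in\Lambda_{k,3}$ by (17), and its log-likelihood is within $o(1)$ of that of $\lambda$. This is all we need in that case.

Assume now that $p_1(\psi)\ge z$, and choose $\psi'$ of total mass $z'\in[z,z+1]$. For $w\ge0$, let $\lambda^w$ be $\lambda$ with $\psi'$ replaced by blob mass $w$. Put
$$
F_\nu(w)=Q_{\lambda^w}(N-\nu)/Q_\lambda(N).
$$
This replacement lowers the last two terms of $\Phi$ by at most $A(z+1)\epsilon^2$. Maximality and (4) therefore give, for large $n$,
$$
F_\nu(w)\le2e^{|\nu|}\qquad\text{for all }w\ge0 .
$$
Also, $F_\nu$ is a finite nonnegative combination of the functions $w\mapsto\mathrm{Poi}(i;w)$.

For $w\ge4$, let $s=\pm w^{-1/2}$ have the sign of $i-w$. Using $\log(1+s)\ge s-s^2$ and $|\log(1+s)|\ge|s|/2$, we get
$$
\frac{\mathrm{Poi}(i;w(1+s))}{\mathrm{Poi}(i;w)}\ge\exp\Big(\frac{|i-w|}{2\sqrt w}-1\Big)\ge\frac{|i-w|}{2\sqrt w}.
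$$
Since $\partial_w\mathrm{Poi}(i;w)=(i/w-1)\mathrm{Poi}(i;w)$, it follows that
$$
|F_\nu'(w)|\le\frac2{\sqrt w}\big(F_\nu(w+\sqrt w)+F_\nu(w-\sqrt w)\big)\le\frac{8e^{|\nu|}}{\sqrt w}.
$$
By Lemma 1, $F_\nu'=F_{\nu'}-F_\nu$, where $\nu'$ is $\nu$ with one more singleton. Taking $w=z'$ and using (18), we obtain
$$
|\rho(y_1y^\nu)-\rho(y^\nu)|\le8e^{|\nu|}z^{-1/2}+o(1). \tag{19}
$$

### B.3 The maximizer lies in the sieve

Still assuming $p_1(\psi)\ge z$, suppose that the hypothesis of Lemma 3 holds for $\lambda$ with $d=3$. Then there are at least two light species, so it also holds with $d=2$. Both moves affect only $\psi$ and keep it admissible.

Along the move of order 2, the right derivative of $\Phi$ is at least $2\rho(g_2)-O(\epsilon)$, where the implied constant depends on $B$. By maximality, $\rho(y_2)\le\rho(y_1^2)+o(1)$. Apply (19) with $y^\nu=1,\ y_1,\ y_1^2,\ y_2$, and recall that $\rho(1)=1$. With an absolute constant $C$, this gives
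$$
\rho(y_1^3)\ge1-Cz^{-1/2}-o(1),\qquad\rho(y_1y_2)\le1+Cz^{-1/2}+o(1).
$$
Since $\rho(y_3)\ge0$,
$$
\rho(g_3)=\tfrac16\big(\rho(y_3)-3\rho(y_1y_2)+2\rho(y_1^3)\big)\ge-\tfrac16-Cz^{-1/2}-o(1).
$$

Choose $z$ so that $Cz^{-1/2}\le\delta/2$. The move of order 3 leaves $p_2$ unchanged, so the derivative of $\Phi$ along it is
$$
3\big(\rho(g_3)+A\big)+O(\epsilon)\ge\tfrac32\delta-o(1)>0 .
$$
This contradicts maximality. Hence the hypothesis of Lemma 3 fails for large $n$, and $\lambda\in\Lambda_{k,3}$ by (5) and (17).

In both cases of Section B.2, the sieve thus contains a population whose log-likelihood is within $o(1)$ of that of $\lambda$. By (2), (15) and (16),
$$
\Delta_3(n,k)\le\frac{\frac16+\delta}{(1-2\delta)^2}\cdot\frac{27}{256}\cdot\frac{n^3}{k^2}+o(1).
$$
Since $n^3/k^2$ is bounded away from zero and $\delta$ is arbitrary, this completes the proof of Theorem 6. $\square$
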